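# Sparsest representations of linear Gaussian causal models with unidentified effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asiaee, Pal, O'Quinn and Long proved that the sparsest representations of a generic covariance recover the algebraic equivalence class of the generating mixed graph, provided that its covariance map is generically finite-to-one. One effect with a continuum of compatible values violates this hypothesis. We prove the same conclusion, for the same edge count, for every acyclic generating graph that avoids one configuration: an equation with at least two such coefficients, coupled to at least three other equations, in a cluster of at least five. This covers all graphs whose districts have at most five vertices and all graphs with at most one parent per vertex. The thresholds two and five are optimal, and without any hypothesis the sparsest representations can miss even the Markov class on an open set of parameters. Finally, a count that does not charge coefficients on a randomly shifted grid identifies the class of every acyclic mixed graph and gives a consistent estimator.

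## 1. Introduction

Hidden confounding often leaves some causal effects unidentified. One confounded edge without an instrument can be enough, and an analyst who does not know the graph cannot rule it out. This paper asks whether a representation with the fewest edges still recovers the constraints of the generating graph.

We work with the linear Gaussian structural equation model on $p$ variables,
$$X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),\qquad \Phi(B,\Omega)=(I-B)^{-T}\Omega(I-B)^{-1},$$
where $B$ has acyclic support and $\Omega\succ0$. The graph $G(\theta)$ of $\theta=(B,\Omega)$ has an edge $i\to j$ when $B_{ij}\ne0$ and an edge $i\leftrightarrow j$ when $\Omega_{ij}\ne0$, $i\ne j$. The cost $c(\theta)$ is its number of edges. The data come from a parameter $\theta^*$ with graph $G^*$, and a *representation* is any $\theta$ with $\Phi(\theta)=\Sigma^*:=\Phi(\theta^*)$.

Asiaee et al. (2026, Theorem 3 and Remark 2) proved that, for generic $\theta^*$, every sparsest representation is algebraically equivalent to $G^*$ if the covariance map of $G^*$ is generically finite-to-one. They note that otherwise $\theta^*$ need not be sparsest. This leaves open whether the sparsest representations still have the right class.

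**Example 1** (Two confounded effects). Let $G^*$ have the edges $1\to j$ and $1\leftrightarrow j$ for $j=2,3$, and let $\sigma_{11}=1$. The representations supported in $G^*$ form the hyperbola
$$(B_{12}-\sigma_{12})(B_{13}-\sigma_{13})=\sigma_{12}\sigma_{13}-\sigma_{23}.$$
Generically it meets the axis $B_{12}=0$. That point has three edges, one for each free correlation, and its graph is equivalent to $G^*$.

Had the curve been a small circle away from the axes, no real point would have dropped a directed edge. The question is therefore one of real solvability, which dimension alone cannot settle. We determine how many unidentified equations are needed before such an obstruction defeats the edge count.

### 1.1. Related work

Sparsest representations have been studied for directed acyclic graphs (Raskutti and Uhler, 2018), ancestral graphs (Bernstein et al., 2020) and arid graphs (Bhattacharya et al., 2021). The result of Asiaee et al. is the most general one we know for the joint edge count. Dong et al. (2026) minimize model dimension instead, which requires the dimension of each candidate. Khorasani et al. (2026, Appendix B.2) exhibit a failure of a different count, which charges explicit latent variables.

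Van Ommen and Mooij (2017, Corollary 3) show that every infinite-to-one graph is algebraically equivalent to a finite-to-one graph. This answers our question when the class contains such a graph that is acyclic and imposes no inequalities, as it does on four vertices by their enumeration. In general a finite-to-one graph can impose inequalities (their Proposition 6), so it need not represent $\Sigma^*$.

Our proofs use the equations for missing bidirected edges (Foygel et al., 2012), the district decomposition (Tian, 2005), and the Möbius relations of tree-shaped models (van der Zander et al., 2022; Gupta and Bläser, 2024). The counterexample builds on rotational indeterminacy and the pentad constraint in factor analysis (Anderson and Rubin, 1956; Drton et al., 2007), and on the rigidity view of Gram matrices (Singer and Cucuringu, 2010). Measuring dimension by random slices is standard in numerical algebraic geometry (Sommese and Wampler, 2005).

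### 1.2. Our contributions

First, we replace the finite-to-one hypothesis by the absence of a configuration that we call a knot. The sparsest representations remain finite in number, regular and in the generating class, although the generating graph may have arbitrarily many unidentified effects (Theorem 2).

Second, the conclusion fails for a graph with five unidentified equations and at most two parents per vertex. In larger examples no sparsest representation is even Markov equivalent to $G^*$ (Theorem 4).

Third, a modified count identifies and consistently estimates the generating class of every acyclic mixed graph (Theorems 6 and 7).

### 1.3. Organization

Section 2 formulates the problem, Section 3 treats identification, Section 4 treats estimation, and Section 5 discusses what remains open. The Supplementary Material, appended below, contains the proofs.

## 2. Background and problem formulation

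### 2.1. Covariance models and equivalence

All graphs are acyclic directed mixed graphs (ADMGs). Bows, that is, pairs joined by both kinds of edge, are allowed. For a graph $H$ with $e(H)$ edges, let $\Theta_H\subseteq\mathbb R^{p+e(H)}$ be the set of parameters supported in $H$, and let $\Phi_H$ be the restriction of $\Phi$ to it. The covariance variety $\mathcal V_H$ is the Zariski closure of $\Phi(\Theta_H)$. Graphs with the same variety are *algebraically equivalent*, and graphs with the same m-separations are *Markov equivalent*.

We use two facts from Asiaee et al. (2026, Lemmas 1 and 2). A bow-free graph has $\dim\mathcal V_H=p+e(H)$, and algebraic equivalence implies Markov equivalence.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. A representation $\theta$ is *regular* if $D\Phi_{G(\theta)}(\theta)$ has full column rank. We write $\mathcal E_{\min}$ for the set of representations of least cost, and put
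$$e^*=e(G^*),\qquad d^*=\dim\mathcal V_{G^*}-p.$$
The finite-to-one hypothesis says that $d^*=e^*$.

**Problem.** When $d^*<e^*$, decide whether generically every $\theta\in\mathcal E_{\min}$ satisfies $\mathcal V_{G(\theta)}=\mathcal V_{G^*}$.

### 2.2. Unidentified effects

Vertices joined by a bidirected edge are *siblings*, and the components of the bidirected part are the *districts*. Write $u\sim v$ if $\sigma_{uv}$ does not vanish identically on $\mathcal V_H$, that is, if a trek joins $u$ and $v$. If $u\sim v$ and $u$ is an ancestor of $x$, then $x\sim v$.

**Definition 1** (Loose edges). An edge $i\to j$ of $H$ is *loose* if, at a generic parameter, some vector in $\ker D\Phi_H$ has a nonzero $B_{ij}$ coordinate. Then $j$ is a *loose vertex* and $i$ is a *loose parent* of $j$.

A loose coefficient is thus one that is not even locally identified. A graph is generically finite-to-one exactly when it has no loose edge.

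**Definition 2** (Links and knots). Distinct loose vertices $j,l$ are *linked* if they are nonsiblings in the same district, $i\sim l$ for some loose parent $i$ of $j$, and $i'\sim j$ for some loose parent $i'$ of $l$. The connected components of this relation are the *clusters*. A *knot* is a vertex that has at least two loose parents, has at least three links, and lies in a cluster of at least five vertices.

Knots can be found from the graph and one kernel computation at a random parameter.

## 3. Identification by joint sparsity

### 3.1. Graphs without knots

We begin with the dimension argument of Dong et al. and Asiaee et al., stated for an arbitrary generating graph.

**Lemma 1.** *For every ADMG $G^*$ and generic $\theta^*$, every representation has cost at least $d^*$. Those of cost $d^*$ are finite in number, regular, and algebraically equivalent to $G^*$.*

When $d^*=e^*$, the generating parameter attains this bound. Otherwise a real representation attaining it has to be constructed.

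**Theorem 2** (Generic identification with unidentified effects). *Let $G^*$ be an ADMG without knots. There is a nonzero polynomial $f$ such that, whenever $f(\theta^*)\ne0$, the least cost of a representation is $d^*$. Consequently $\mathcal E_{\min}$ is finite, and each of its members is regular and is algebraically and Markov equivalent to $G^*$.*

The competing graphs are unrestricted. The conclusion also holds within any parameter class that contains one representation of cost $d^*$. If $G^*$ has no loose edge, $\theta^*$ is such a representation, and we recover the theorem of Asiaee et al.

The proof moves along the fiber until a coefficient vanishes. It may first add edges that enlarge the fiber without changing the variety, so the final graph need not be a subgraph of $G^*$. Sections S2 and S3 give the details.

**Corollary 3** (Graphical conditions). *Theorem 2 applies if each district $D$ of $G^*$ satisfies one of the following conditions.*

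1. *$D$ has at most five vertices.*
2. *Each vertex of $D$ with two or more parents is a sibling of all but at most two of the other vertices of $D$.*

Condition 1 allows any directed structure. Condition 2 includes districts that are bidirected cliques of any size, and arbitrary confounding when each vertex has at most one parent.

### 3.2. Failure with five unidentified equations

For $k\ge1$, construct a graph $G_k$ as follows.

- The *main vertices* are $a_0,a_1,a_2$ and $k$ groups of $m=k+4$ *outcomes*.
- The directed edges are $a_0\to a_1$, $a_0\to a_2$, and $a_1\to b$, $a_2\to b$ for every outcome $b$.
- Each main vertex $v$ has three further vertices, its *tags*, forming a cycle $v\leftrightarrow t_1(v)\leftrightarrow t_2(v)\leftrightarrow t_3(v)\leftrightarrow v$.
- Each outcome is also a sibling of $a_s,t_1(a_s),t_3(a_s)$ for $s=0,1,2$, and of every outcome in another group.

**Theorem 4** (Failure of the edge count). *For $G^*=G_k$ we have $d^*=e^*-k$, and only outcomes are loose. Every neighborhood of $(0,I)$ in $\Theta_{G_k}$ contains a nonempty open set of parameters $\theta^*$ for which every representation Markov equivalent to $G_k$ has cost at least $e^*$. For these parameters:*

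1. *if $k=1$, some member of $\mathcal E_{\min}$ is not algebraically equivalent to $G^*$;*
2. *if $k\ge3$, no member of $\mathcal E_{\min}$ is Markov equivalent to $G^*$.*

Here the fiber within $G_k$ consists of products of small circles on which no edge vanishes, and the tags prevent an equivalent graph from doing better. The graph $G_1$ has five outcomes and at most two parents per vertex. Hence neither "two" nor "five" in Definition 2 can be raised.

## 4. Penalized estimation

Let $\mathcal K\ni\theta^*$ be the compact set of acyclic parameters defined by an upper bound on $|B_{ij}|$ and positive lower and upper bounds on the eigenvalues of $\Omega$. Let $S_n$ be the sample covariance of $n$ independent observations, with $p$ fixed, and put
$$L_n(\Sigma)=\tfrac12\log\det\Sigma+\tfrac12\operatorname{tr}(\Sigma^{-1}S_n),\qquad \lambda_n=(\log n)/n.$$

### 4.1. The saturated penalty

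Asiaee et al. minimize $L_n(\Phi(\theta))+\lambda_n\sum_x\{1-(1-|x|/\lambda_n)_+^2\}$ over $\mathcal K$, where $x$ runs over the edge coordinates. Let $\widehat G_n$ be the graph of a global minimizer after thresholding at $\lambda_n$. Their Theorem 9(ii) states, with no assumption on $G^*$, that $\widehat G_n$ is the graph of a least-cost representation in $\mathcal K$ with probability tending to one. Theorems 2 and 4 therefore give the following.

**Corollary 5.** *Suppose the bounds are wide enough that $\mathcal K$ meets $\mathcal E_{\min}$. Under Theorem 2, $\operatorname{pr}(\mathcal V_{\widehat G_n}=\mathcal V_{G^*})\to1$. Under part 2 of Theorem 4, the probability that $\widehat G_n$ is Markov equivalent to $G^*$ tends to zero.*

### 4.2. A count for every generating graph

The edge count fails on $G_k$ because a redundant coefficient cannot reach zero, the only value that is not charged. We therefore supply more such values. Draw independent uniform offsets $u_{ij}\in[0,1)$, and for a mesh $h>0$ define
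$$c_h(\theta)=c(\theta)-\#\{(i,j):B_{ij}\ne0,\ B_{ij}\in h(u_{ij}+\mathbb Z)\}.$$

**Theorem 6** (Identification for every ADMG). *Let $G^*$ be any ADMG, and let $\theta^*$ be generic and satisfy the bounds of $\mathcal K$ strictly. For each sufficiently small $h$, almost surely:*

1. *the minimum of $c_h$ over representations in $\mathcal K$ is $d^*$, the minimizers are finite in number, and all are algebraically equivalent to $G^*$;*
2. *if $\mathcal K$ contains a representation of cost $d^*$, the minimizers with the fewest edges are exactly the members of $\mathcal E_{\min}\cap\mathcal K$.*

With ties broken by $c$, this rule thus agrees with the edge count whenever the bound of Lemma 1 is attained. It requires no dimension computation, and a fixed schedule for $h$ suffices.

**Theorem 7** (Consistency). *Under the conditions of Theorem 6, let $h_n=1/\log n$, and let $\widehat\theta_n$ minimize $L_n(\Phi(\theta))+\lambda_nc_{h_n}(\theta)$ over $\mathcal K$. Then $\operatorname{pr}(\mathcal V_{G(\widehat\theta_n)}=\mathcal V_{G^*})\to1$, where the probability is over the data and the offsets.*

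## 5. Discussion

The joint edge count tolerates any number of unidentified effects in the absence of knots, but it does not work for every graph. We do not claim that the absence of knots is necessary. We also do not know whether "three" in Definition 2 can be raised to four, or whether five is the largest district size for which Corollary 3 holds. The estimation results concern global minimizers with $p$ fixed.

## Supplementary Material

### S1. Genericity and proof of Lemma 1

Call $\theta\in\Theta_H$ *very general* if its $p+e(H)$ coordinates are algebraically independent over $\mathbb Q$. Such points are dense. We use two standard facts about a subfield $F\subseteq\mathbb R$.

**(F1)** If $x$ is algebraically independent over $F$ and $P$ is a polynomial map over $F$, then $DP$ has its maximal rank at $x$, and this rank equals $\operatorname{trdeg}_FF(P(x))$.

**(F2)** A set defined by a first-order formula over $F$ is semialgebraic over $F$ (Tarski–Seidenberg). If it has empty interior, it lies in the zero set of a nonzero polynomial over $F$.

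For very general $\theta\in\Theta_H$, the rational polynomials vanishing at $\Phi(\theta)$ generate the ideal of $\mathcal V_H$, and $\operatorname{trdeg}\mathbb Q(\Phi(\theta))=\dim\mathcal V_H$. By (F1), an edge is loose exactly when its coefficient is transcendental over $\mathbb Q(\Phi(\theta))$.

The conclusions of Lemma 1 and Theorems 2 and 4 are first-order properties of $\theta^*$ over $\mathbb Q$. By (F2), proving them at the very general points of a rational box proves them off a hypersurface in that box. We therefore assume from now on that $\theta^*$ is very general.

*Proof of Lemma 1.* For a representation $\theta$, the field $\mathbb Q(\theta)$ has $p+c(\theta)$ generators and contains $\mathbb Q(\Sigma^*)$, of transcendence degree $p+d^*$. Hence $c(\theta)\ge d^*$.

Under equality, $\theta$ is very general on its support. It follows that $\mathcal V_{G(\theta)}=\mathcal V_{G^*}$ and, by (F1), that $\theta$ is regular. Its coordinates are also algebraic over $\mathbb Q(\Sigma^*)$. These representations therefore form a countable semialgebraic set, which is finite. ∎

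### S2. Three lemmas on the fiber

Number the vertices in a topological order of $G^*$. A *carrier* is a graph $H$ that respects this order, has $\mathcal V_H=\mathcal V_{G^*}$, and supports a representation. The relation $\sim$ is the same in all carriers.

We regard $X_1,\dots,X_p$ as vectors with Gram matrix $\Sigma^*$. Every acyclic $B$ defines a representation, with errors $\epsilon_j=X_j-\sum_iB_{ij}X_i$ and $\Omega_{jl}=\langle\epsilon_j,\epsilon_l\rangle$. If $B$ is supported in $H$, this representation lies in $\Theta_H$ exactly when the errors of nonsiblings are orthogonal.

**Lemma S1.** *Every carrier $H$ supports a very general representation. If deleting a directed edge leaves a graph $H'$ that supports a representation, then $H'$ is a carrier whose loose edges are loose in $H$. In particular, $H'$ has no knot if $H$ has none.*

*Proof.* Let $\theta\in\Theta_H$ be a representation. Choose $p+d^*$ algebraically independent entries of $\Sigma^*$, and extend the partial derivatives with respect to them to derivations of $\mathbb R$. Applying these to $\Phi_H(\theta)=\Sigma^*$ gives $\operatorname{rank}D\Phi_H(\theta)\ge p+d^*$, which is the maximal rank. Near $\theta$ the fiber is thus a graph over $e(H)-d^*$ of the coordinates. Choosing these algebraically independent over $\mathbb Q(\Sigma^*)$ gives a very general representation.

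Next, $\Sigma^*\in\mathcal V_{H'}$ implies $\mathcal V_{G^*}\subseteq\mathcal V_{H'}\subseteq\mathcal V_H$. If $i\to j$ is not loose in $H$, there is a rational polynomial $P$ with $P(\Sigma^*,\cdot)\not\equiv0$ such that $P(\Phi(\theta),B_{ij})=0$ at a very general representation. This identity holds throughout $\Theta_H\supseteq\Theta_{H'}$, so the edge is not loose in $H'$. ∎

We will use the following observation. Let $j,l$ be loose nonsiblings in one district that are not linked. After exchanging them if necessary, no loose parent $i$ of $l$ has $i\sim j$. Each such $X_i$ is then orthogonal to $X_j$ and to the parents of $j$. Hence
$$\langle\epsilon_j,\epsilon_l\rangle\text{ does not depend on the loose coefficients of }l.\tag{S1}$$

**Lemma S2.** *At a very general representation on a carrier, identify vectors in $\ker D\Phi_H$ with their components $\dot B$. Restricting such a vector to the columns in one cluster gives another kernel vector. The first vertex of a district is never loose.*

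*Proof.* The matrix $C=(I-B)^{-1}\dot B$ is strictly upper triangular, and $\dot\Omega=-(C^T\Omega+\Omega C)$. Both $\Omega$ and $\dot\Omega$ are block diagonal by districts. The off-block part $C_0$ of $C$ therefore satisfies $C_0^T\Omega+\Omega C_0=0$. Thus $\Omega^{1/2}C_0\Omega^{-1/2}$ is real, skew-symmetric and nilpotent, so $C_0=0$.

Each diagonal block of $C$ now gives a kernel vector by itself, and the first column of each block is zero. For a vector supported on the loose edges into one district, (S1) shows that each linearized nonsibling equation involves at most one cluster. ∎

For representations $\theta,\theta'$ respecting the order, put $A=(I-B)^{-1}(I-B')$, so that $\epsilon'_l=\sum_vA_{vl}\epsilon_v$.

**Lemma S3.** *Let $\theta$ be a very general representation on a carrier $H$ containing $i\to j$. Let $j\in J\subseteq\{j,\dots,p\}$ and $H^+=H\cup\{i\to l:l\in J\}$. Consider the representations $\theta'$ on $H^+$ with $A_{jl}=0$ for all $l\notin J$. If $B'_{ij}$ takes all but finitely many real values on them, it takes the value zero.*

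*Proof.* These representations correspond to unit upper triangular matrices $A$ such that:

- $A_{jl}=0$ for $l\notin J$;
- $(A^T\Omega A)_{vl}=0$ for distinct nonsiblings $v,l$;
- $((I-B)A)_{vl}=0$ whenever $v<l$ and $v\to l\notin H^+$.

The number $B_{ij}$ can enter these conditions only through the term $B_{ij}A_{jl}$ of $((I-B)A)_{il}$. For $l\in J$ that entry is unconstrained, and for $l\notin J$ the term is zero. The difference $B_{ij}-B'_{ij}=((I-B)(A-I))_{ij}$ does not involve $B_{ij}$ either, since $A_{jj}=1$.

The set of values of this difference is therefore defined over the field $F$ generated by the other coordinates of $\theta$. By (F2), its finitely many omitted values are algebraic over $F$. Since $B_{ij}$ is transcendental over $F$, it is not omitted. ∎

### S3. Proofs of Theorem 2 and Corollary 3

Corollary 3 follows from Definition 2, because by Lemma S2 a district of at most five vertices has at most four loose vertices.

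For Theorem 2, Lemma 1 shows that we need only one representation of cost at most $d^*$. A carrier without loose edges has $d^*$ edges. Starting from $G^*$, it thus suffices to apply the following proposition repeatedly.

**Proposition S4.** *If a carrier $H$ without knots has a loose edge, there is a carrier without knots whose sequence of in-degrees is lexicographically smaller.*

*Proof.* Fix a very general representation $\theta$ on $H$ and a cluster $M$. Let $\Lambda$ be the set of loose edges into $M$. Let $F_0$ be the field generated by $\Sigma^*$ and the entries of $B$ outside $\Lambda$.

For $j\in M$, vary the loose coefficients of $j$ subject to $\epsilon'_j\perp\epsilon_v$ for every nonsibling $v\ne j$ not linked to $j$. The vectors $\epsilon'_j$ form an affine space $\mathcal A_j=\epsilon_j+U_j$, of dimension $\kappa_j$. We use $\kappa_j$ of the coefficients as coordinates on it.

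By (S1), $\mathcal A_j$ is defined over $F_0$, and points of $\prod_j\mathcal A_j$ satisfy all nonsibling equations except possibly
$$g_{jl}:=\langle\epsilon'_j,\epsilon'_l\rangle=0\qquad(j,l\text{ linked}).$$
Call a link *active* if $g_{jl}\not\equiv0$ on $\mathcal A_j\times\mathcal A_l$. Let $\mathcal L$ be the set of active links and $Z$ the set of their real common zeros. Points of $Z$ are representations on $H$.

By (F1) and Lemma S2, every coefficient in $\Lambda$ is transcendental over $F_0$. Hence $\kappa_j\ge1$ and, with gradients taken at $\theta$,
$$\nu:=\operatorname{trdeg}_{F_0}\mathbb Q(\theta)=\sum_j\kappa_j-\operatorname{rank}\{dg_e:e\in\mathcal L\}\ge1.\tag{S2}$$

Either of two situations finishes the proof.

**(a)** A coordinate of the last vertex $j$ of $M$ takes all but finitely many values on $Z$. On $Z$ we have $A_{jl}=0$ for $l\ne j$. Lemma S3 with $J=\{j\}$ and Lemma S1 then delete an edge.

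**(b)** A graph $H^+$, obtained by adding bidirected edges along links, supports two representations: a very general one that agrees with $B$ outside $\Lambda$, and one in which a directed edge has coefficient zero. The first shows that $H^+$ is a carrier with no new loose edge, and hence with no knot. By Lemma S1, the second deletes an edge.

*Step 1: moving one error.* Suppose a nonzero $\delta\in U_j$ is orthogonal to the errors of all vertices linked to $j$, except possibly one vertex $l$. These conditions are linear over the field generated by $\Sigma^*$ and the columns of $B$ other than $j$, so choose $\delta$ over that field. Replacing $\epsilon_j$ by $\epsilon_j+s\delta$ makes a coefficient vanish for some real $s$.

If there is no exception, we remain in $H$ and Lemma S1 applies. Otherwise add $j\leftrightarrow l$. The new entry is $s\langle\delta,\epsilon_l\rangle$, so the new representation generates $\mathbb Q(\theta,s)$. It is very general when $s$ is transcendental over $\mathbb Q(\theta)$, and (b) applies.

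We may therefore assume the following for every $j\in M$:

$(*)$ After any one link of $j$ is omitted, no nonzero vector of $U_j$ is orthogonal to the errors of all remaining linked vertices.

Thus $j$ has at least $\kappa_j+1$ links, and at least two active ones.

*Step 2: all $\kappa_j=1$.* An active equation has the form $(\alpha x_j+\beta)x_l+\alpha'x_j+\beta'=0$ over $F_0$. Since $x_j$ is transcendental and the equation is nontrivial, $\alpha x_j+\beta\ne0$. So $x_l$ is a rational function of $x_j$.

Take $j$ last in $M$. All coordinates in its component under active links are rational functions of $x_j$, and they satisfy the equations identically. Varying $x_j$ while fixing the other components gives (a).

From now on some $\kappa_j\ge2$. Such a vertex has at least two loose parents and three links. Since it is not a knot, $|M|=4$. By $(*)$, every $\kappa_j\le2$, and all three links at a vertex with $\kappa_j=2$ are active.

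*Step 3: independent gradients.* Suppose the $dg_e$ are independent. Add all active links as bidirected edges, so that every point of $\prod_j\mathcal A_j$ is a representation on the new graph $H^+$. By (S2), a point with coordinates algebraically independent over $F_0$ generates a field of transcendence degree $p+e(H)+|\mathcal L|$. It is thus very general on $H^+$. Another point has a zero coordinate, and (b) applies.

*Step 4: dependent gradients.* We may now fix a nontrivial relation $\sum_eW_e\,dg_e=0$. Let $\{j,l\}$ be active. By $(*)$, each of the other two errors in $M$ is the unique solution of linear equations with coefficients in $F_0(\epsilon_j,\epsilon_l)$. Consequently
$$\nu\le\kappa_j+\kappa_l-1.\tag{S3}$$

Suppose equality holds, and let $x$ be a coordinate of $\mathcal A_j$. The relations among the coordinates of $j$ and $l$ are generated by an irreducible factor of $g_{jl}$ over $F_0$. This factor has degree at most one in each variable. It involves a variable other than $x$, since $x$ is transcendental. Solving for that variable shows that $\mathbb Q(\theta)$ is purely transcendental over $F_0$, with $x$ among the generators.

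The equations of $Z$ are identities in these generators. For all but finitely many real values of $x$, the other generators can be given real values at which no denominator vanishes. Thus $x$ takes all but finitely many values on $Z$.

Let $n_1$ be the number of vertices with $\kappa_j=1$. Suppose first that no active link joins two of them. Then $n_1\le2$, since each vertex has at least two active links. Formula (S2) gives
$$\nu\ge8-5=3\ \ (n_1=0),\qquad \nu\ge7-5=2\ \ (n_1=1),\qquad \nu\ge6-4=2\ \ (n_1=2).$$
Pair the last vertex with any other vertex if $n_1=0$, and with one of different dimension otherwise. Equality holds in (S3), and (a) applies.

It remains to treat an active link between two vertices of dimension one. Then $\nu=1$ and $n_1\in\{2,3\}$. Every vertex of dimension one lies in such a link, because it has at least two active links.

Let $j$ be the last vertex of dimension one, with coordinate $B_{ij}$. The equality case of (S3) gives a rational curve $\theta(\tau)$ in $Z$ through $\theta$, with $B_{ij}(\tau)=\tau$. Put $J=\{l\in M:l\ge j\}$. If $|J|=1$, then (a) applies, so assume $|J|\in\{2,3\}$.

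*Step 5: the tangent space along the curve.* Let $\rho_l(\tau)$ be row $l$ of $(I-B(\tau))^{-1}$, written as a column, and let $\rho_l$ be its value at $\theta$. Only the columns in $M$ vary, so
$$\rho_j(\tau)=\rho_j+\sum_{l\in J\setminus\{j\}}(A(\tau)^{-1})_{jl}\,\rho_l.$$
If $\rho_j(\tau)$ is constant, row $j$ of $A(\tau)$ is that of the identity. Lemma S3 with the set $\{j\}$ then finishes the proof. Otherwise we claim that
$$\operatorname{span}_\tau\rho_j(\tau)=R:=\operatorname{span}\{\rho_l:l\in J\}.\tag{S4}$$

Let $F_1$ be generated by the entries of $B$ outside $\Lambda$, and let $\Phi'$ be $\Phi_H$ with those entries frozen. By (F1), $\Phi'$ has constant rank near $\theta$. By the constant rank theorem, the image $T$ of its derivative is the same at all $\theta(\tau)$ near $\theta$. Write $x\circ y=xy^T+yx^T$, and let $\mathbf e_i$ be a standard basis vector. Differentiation in $\Omega_{ll}$ and $B_{ij}$ gives
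$$\rho_l(\tau)\circ\rho_l(\tau)\in T,\qquad(\Sigma^*\mathbf e_i)\circ\rho_j(\tau)\in T.\tag{S5}$$

Claim (S4) is immediate for $|J|=2$. Let $J=\{j,a,b\}$, so that $\kappa_a=\kappa_b=2$. By $(*)$, the three weights $W_e$ at $a$ are all zero or all nonzero, and likewise at $b$. If they vanished at one, they would vanish at both. Only the link between the two vertices of dimension one would remain, and its gradient is nonzero by Step 2. Hence $W_{ja},W_{jb},W_{ab}$ are nonzero.

Suppose $\sum_{\{v,l\}\in\mathcal L}\gamma_{vl}\,\rho_v\circ\rho_l\in T$. Then some velocity $\dot B$ on $\Lambda$ changes $(I-B)^T\Sigma^*(I-B)$ at rate $-\gamma_e$ on each active link $e$, and at rate zero on other nonsibling pairs. By (S1), it is tangent to $\prod_l\mathcal A_l$. It follows that $\sum_eW_e\gamma_e=0$.

If (S4) failed, we would have $\rho_j(\tau)=\rho_j+t(\tau)(\alpha\rho_a+\beta\rho_b)$, with $t$ nonconstant and $(\alpha,\beta)\ne0$. The preceding paragraph and (S5) would give
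$$t(\alpha W_{ja}+\beta W_{jb})+t^2\alpha\beta W_{ab}=0$$
for infinitely many $t$. This forces $\alpha=\beta=0$, and (S4) follows.

*Step 6: adding directed edges.* We show that $H^+=H\cup\{i\to l:l\in J\}$ is a carrier without knots.

The space $R$ is given by $\xi_v=0$ for $v<j$, and by $\xi_v=\sum_uB_{uv}\xi_u$ for $v>j$ outside $M$. It therefore has a basis over $F_1$. By (S4) and (S5), $(\Sigma^*\mathbf e_i)\circ\xi\in T$ for all $\xi\in R$.

Let $\mathfrak p$ be the ideal of polynomials over $F_1$ that vanish at $\Sigma^*$. They vanish on the whole image of $\Phi'$, so their differentials at $\Sigma^*$ annihilate $T$. Differentiation along the vector field $\Sigma\mapsto(\Sigma\mathbf e_i)\circ\xi$ thus preserves $\mathfrak p$ for each basis vector $\xi$. Hence, for any real $\xi\in R$, all derivatives of a member of $\mathfrak p$ along this field vanish at $\Sigma^*$. Since $\xi_i=0$, its flow is polynomial in time, and $\mathfrak p$ vanishes at
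$$(I+\xi\mathbf e_i^T)\,\Sigma^*\,(I+\mathbf e_i\xi^T).$$

For $\xi=\sum_{l\in J}s_l\rho_l$, this matrix is $\Phi(\theta^+)$, where $\theta^+$ adds $s_l$ to each $B_{il}$. Take $s_l=0$ on existing edges, and take the others algebraically independent over $\mathbb Q(\theta)$. Then $\theta^+$ is very general on $H^+$, so $\mathcal V_{H^+}\subseteq\mathcal V_H$. Since $H^+\supseteq H$, it is a carrier.

A coefficient $x$ that is not loose in $H$ lies in $F_1$ and satisfies $P(\Sigma^*,x)=0$ for a rational $P$ with $P(\Sigma^*,\cdot)\not\equiv0$. As $P(\cdot,x)\in\mathfrak p$, also $P(\Phi(\theta^+),x)=0$. This relation is nontrivial, because $\Phi(\theta^+)$ and $\Sigma^*$ satisfy the same rational equations. So only the added edges can be newly loose.

No new links arise. Indeed, for $l\in J\setminus\{j\}$, (S4) gives $(A(\tau)^{-1})_{jl}\not\equiv0$, so a chain of nonzero off-diagonal entries of $A(\tau)$ leads from $j$ to $l$. An entry $A_{vv'}\ne0$, $v\ne v'$, requires $v$ to be a loose parent of $v'$ or an ancestor of one. Thus $i$ is an ancestor of a loose parent $i'$ of $l$ in $H$, and $i\sim v$ implies $i'\sim v$.

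The added edges enter a cluster of only four vertices, so $H^+$ has no knot. The curve $\theta(\tau)$ satisfies the hypothesis of Lemma S3 with the set $J$. Lemmas S3 and S1 therefore delete $i\to j$ from $H^+$. The in-degree of $j$ falls, and all earlier in-degrees are unchanged. ∎

### S4. Proof of Theorem 4

**Lemma S5.** *Let $m=k+4$. Let $z_b=(y_b,\zeta_b)\in\mathbb R^2\times\mathbb R$, $1\le b\le m$, have algebraically independent coordinates, and let $w=(0,0,1)$. Consider the equations*
$$\langle z'_b,w\rangle=\langle z_b,w\rangle,\qquad \langle z'_b,z'_{\tilde b}\rangle=\langle z_b,z_{\tilde b}\rangle\quad(b\ne\tilde b).\tag{S6}$$

1. *After at most $k$ equations are deleted, the Jacobian at $z$ has rank $3m-1$.*
2. *If $z'$ violates at most $k-1$ equations, then $z'_b=Oz_b$ for all $b$, for an orthogonal map $O$ fixing $w$.*

*Proof.* Rotation about $w$ shows that the rank is at most $3m-1$.

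Let $k=1$, and let $Y$ be the $5\times2$ matrix with rows $y_b$. A relation among the fifteen gradients consists of a symmetric matrix $W$ with zero diagonal and a vector $\mu$, with $WY=0$ and $\mu=-W\zeta$. Write $W=\Psi S\Psi^T$, where the three columns of $\Psi$ span $\ker Y^T$.

Any two rows of $Y$ are independent, so any three rows of $\Psi$ are independent. The zero diagonal says that the conic $S$ passes through five projective points, no three collinear. This conic is unique and contains no line, so all off-diagonal entries of $W$ are nonzero. The entries of $\mu$ are nonzero because $\zeta$ is algebraically independent over $\mathbb Q(Y)$. The relation is thus unique up to scale and involves every equation, which proves part 1.

For part 2 with $k=1$, we have $\zeta'=\zeta$, and the Gram matrices of $y$ and $y'$ agree off the diagonal. Their minors on rows $1,2,3$ and columns $1,4,5$ vanish. This minor is affine in the $(1,1)$ entry, with slope $\det(y_2,y_3)\det(y_4,y_5)\ne0$. By symmetry the diagonals agree, and part 2 follows.

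For $k>1$, remove an index involved in a deleted or violated equation, or any index if there is none, and apply induction. At least four equations involving the removed index remain. Any three vectors among $w$ and the other $z_b$ are independent. These equations therefore add three to the rank in part 1 and force $z'_b=Oz_b$ in part 2. ∎

*Step 1: Markov equivalent representations.* Let $\theta'$ be a representation whose graph $H$ is Markov equivalent to $G_k$. The sets $N(v)=\{x:x\sim v\}$ are the same in both graphs. With $\operatorname{De}(v)$ the descendants of a main vertex $v$ in $G_k$, including $v$, its tags satisfy
$$N(t_1)=\{t_1,t_2\}\cup\operatorname{De}(v),\quad N(t_2)=\{t_1,t_2,t_3\},\quad N(t_3)=\{t_2,t_3\}\cup\operatorname{De}(v).$$

An edge $u\to x$ in $H$ requires $N(u)\subseteq N(x)$, and in particular $u\sim x$. The three displayed sets are incomparable. A vertex $u\in\operatorname{De}(v)$ has $t_1,t_3\in N(u)$ and $t_2\notin N(u)$, so $N(u)$ is incomparable with each of them. Hence no directed edge of $H$ touches a tag. For main vertices, $u\to x$ requires $t_1(u)\in N(x)$, and so $x\in\operatorname{De}(u)$.

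For $s=1,2$, the vertices $t_1(a_0)$ and $a_s$ are m-separated by $a_0$, so they are not siblings in $H$. Their errors are orthogonal, which forces $B'_{a_0a_s}=B^*_{a_0a_s}$.

Write $\epsilon_v$ for the errors of $\theta^*$. We have shown that only the errors of outcomes can change, and that
$$\epsilon'_b-\epsilon_b\in E:=\operatorname{span}(X_{a_0},X_{a_1},X_{a_2})=\operatorname{span}(\epsilon_{a_0},\epsilon_{a_1},\epsilon_{a_2}).$$

*Step 2: the cost.* For any representation of this form, let $z_b,z'_b$ be the projections of $\epsilon_b,\epsilon'_b$ onto $E$. Let $w\in E$ be a unit vector orthogonal to $X_{a_1}$ and $X_{a_2}$. The difference $B^*_{a_sb}-B'_{a_sb}$ is the $X_{a_s}$ coordinate of $z'_b-z_b$. For outcomes $b,\tilde b$ and any other vertex $v$,
$$\Omega'_{b\tilde b}=\Omega^*_{b\tilde b}+\langle z'_b,z'_{\tilde b}\rangle-\langle z_b,z_{\tilde b}\rangle,\qquad \Omega'_{vb}=\Omega^*_{vb}+\langle\epsilon_v,z'_b-z_b\rangle.\tag{S7}$$

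A tag that is not a sibling of $b$ has its error orthogonal to $E$. The edges of $\theta'$ outside $G_k$ therefore correspond exactly to violations of (S6) within the $k$ groups. Let $r$ be the number of violations and $q$ the number of edges of $G_k$ missing from $\theta'$. Then
$$c(\theta')=e^*+r-q.$$

The linearized calculation identifies $\ker D\Phi_{G_k}$ with the kernel of the Jacobian of (S6) over all groups. It has dimension $k$ by Lemma S5. Thus $d^*=e^*-k$, and only outcomes are loose.

*Step 3: the case $r\ge k$.* Let $F$ be generated by the coordinates of $\theta^*$ that involve no outcome. The $3km$ numbers $\langle\epsilon_{a_s},z_b\rangle=\Omega^*_{a_sb}$ are coordinates for $z$, algebraically independent over $F$.

Write $q=q_0+q_1$, where $q_0$ counts the missing edges $a_s\leftrightarrow b$. These set $q_0$ coordinates of $z'$ to zero. By Step 2, each other missing edge places its own coordinate of $\theta^*$ in $F(z,z')$. Hence $q_1\le\operatorname{trdeg}_{F(z)}F(z,z')$.

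Let $F'\subseteq F(z)\cap F(z')$ be generated over $F$ by the common values in the satisfied equations, with $w$ rescaled to be defined over $F$. By (F1) and Lemma S5,
$$\operatorname{trdeg}_FF'\ge k(3m-1)-(r-k)=3km-r,$$
since the first $k$ deletions cost no rank and each later one costs at most one. Therefore
$$q_1\le\operatorname{trdeg}_{F'}F(z')\le(3km-q_0)-(3km-r)=r-q_0,$$
and $c(\theta')\ge e^*$.

*Step 4: the case $r<k$.* Let $\theta^\circ$ have unit error variances and every edge equal to a small $\eta>0$, except that $\Omega^\circ_{a_1b}=\Omega^\circ_{a_2b}=-\eta^2$. At $\theta^\circ$, each $\epsilon_b$ is orthogonal to $X_{a_1}$ and $X_{a_2}$. The component $y_b$ of $z_b$ orthogonal to $w$ thus tends to zero as $\theta^*\to\theta^\circ$.

Part 2 of Lemma S5 gives $\|z'_b-z_b\|\le2\|y_b\|$. By Step 2, all such $\theta'$ are then uniformly close to $\theta^\circ$, whose edges are all nonzero. For $\theta^*$ in a small box around $\theta^\circ$, we get $q=0$ and again $c(\theta')\ge e^*$.

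*Step 5: the competitors.* For $k=1$, set the ten coefficients into the outcomes to zero. The equations in (S6) involving $w$ still hold, so $r\le10\le q$ and the cost is at most $e^*$. The resulting graph is bow-free. If all sparsest representations were algebraically equivalent to $G_1$, the least cost would be $e^*$, and this representation would be one of them. Its variety would have dimension $p+e^*>p+d^*$, a contradiction.

For $k\ge3$, rotate the vectors $z_b$ of each group about $w$ until one outcome of that group has $\epsilon'_b\perp X_{a_1}$. This representation is supported in $G_k$. Now replace $\epsilon_{a_1}$ by $X_{a_1}$. This deletes $a_0\to a_1$ and $k$ edges $a_1\leftrightarrow b$. It adds only the bidirected edges from $a_1$ to $a_0$, $t_1(a_0)$ and $t_3(a_0)$. The cost is at most $e^*+2-k<e^*$. ∎

### S5. Proofs of Theorems 6 and 7

Consider pairs $(H,P)$, where $H$ is an ADMG, $P$ is a set of its directed edges, and $e(H)-|P|\le d^*$. Call the pair *correct* if equality holds and $\mathcal V_H=\mathcal V_{G^*}$. For $v\in\mathbb R^P$, let
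$$Z_v=\{\theta\in\Theta_H:\Phi(\theta)=\Sigma^*,\ B_P=v\}.$$
Define $Y_{H,P}$ as the set of $v$ for which $Z_v$ is infinite if the pair is correct, and nonempty otherwise.

Suppose $v$ is algebraically independent over $\mathbb Q(\Sigma^*)$ and $\theta\in Z_v$. Then $\mathbb Q(\theta)$ contains a field of transcendence degree $p+d^*+|P|\ge p+e(H)$. As in Lemma 1, $\theta$ is very general, the pair is correct, and $Z_v$ is finite.

Hence every $Y_{H,P}$ has empty interior, and is empty when $P=\varnothing$. This statement is first order in $\theta^*$, so it holds generically. The rest of the proof uses only this statement and the maximal rank of $D\Phi_{G^*}(\theta^*)$.

*Proof of Theorem 6.* Each $Y_{H,P}$ is a null set, so the shifted grid almost surely misses all of them. Apply this with $H=G(\theta)$ and $P$ the set of edges of $\theta$ on the grid. Every representation with $c_h\le d^*$ then has $c_h=d^*$ and lies in the generating class. Only finitely many lie in $\mathcal K$, since finitely many grid points satisfy the bounds.

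Near $\theta^*$, the fiber in $\Theta_{G^*}$ is a manifold of dimension $e^*-d^*$ on which $\Omega$ is a function of $B$. It is therefore locally a graph over $e^*-d^*$ entries of $B$. For all small $h$ and all offsets, these entries can be put on the grid within $\mathcal K$. This gives $c_h\le d^*$ and proves part 1. Part 2 follows from $d^*\le c_h\le c$. ∎

*Proof of Theorem 7.* For large $n$, compare $\widehat\theta_n$ with the representation just constructed. Since $L_n(\Sigma^*)-L_n(S_n)=O_p(1/n)$,
$$L_n(\Phi(\widehat\theta_n))-L_n(S_n)+\lambda_nc_{h_n}(\widehat\theta_n)\le\lambda_nd^*+O_p(1/n).$$
The likelihood difference on the left is a Kullback–Leibler divergence. On compact sets of positive definite matrices, it is at least a constant times the squared distance. With probability tending to one, therefore,
$$c_{h_n}(\widehat\theta_n)\le d^*,\qquad\|\Phi(\widehat\theta_n)-\Sigma^*\|\le n^{-1/3}.$$

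Fix an incorrect pair $(H,P)$, and put
$$Y(t)=\{B_P:\theta\in\mathcal K\cap\Theta_H,\ \|\Phi(\theta)-\Sigma^*\|\le t\}.$$
If $P$ is empty, compactness makes $Y(t)$ empty for small $t$. Otherwise choose a nonzero polynomial $g$ vanishing on $Y_{H,P}$. On the compact semialgebraic set $\mathcal K\cap\Theta_H$, the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) gives $|g(B_P)|^N\le C\|\Phi(\theta)-\Sigma^*\|$ for some $N$ and $C$.

In a fixed box, the volume of $\{|g|\le s\}$ is at most a constant times a positive power of $s$ (Carbery and Wright, 2001). So $\operatorname{vol}Y(t)=O(t^\alpha)$ for some $\alpha>0$. The expected number of grid points in $Y(n^{-1/3})$ is
$$h_n^{-|P|}\operatorname{vol}Y(n^{-1/3})=O\big((\log n)^{|P|}n^{-\alpha/3}\big)\to0.$$
There are finitely many pairs, so the pair of $\widehat\theta_n$ is correct with probability tending to one. ∎
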